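# A short proof of the EP complexity theorems for interior point algorithms for general linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Illés, Nagy and Terlaky gave affine scaling and predictor-corrector algorithms for linear complementarity problems with an arbitrary matrix. Started from a well-centered interior point, each algorithm either solves the problem or certifies that the matrix is not $\mathcal P_*(\tilde\kappa)$, for a prescribed $\tilde\kappa$. We derive both iteration bounds directly from one coordinatewise estimate of the Newton step, using no earlier convergence theorem. The predictor-corrector algorithm needs a small repair, as a $2\times2$ example shows: we repeat an iteration whenever the estimate of $\kappa$ is raised. For rational data, a single rounding lemma yields both exact solutions and certificates of polynomial size. From any rational interior point, a third method, analyzed by the same estimate, finds one of the two in bit time polynomial in $\tilde\kappa$ and the input size.

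*Key words:* linear complementarity problem, $\mathcal P_*(\kappa)$-matrix, EP theorem, affine scaling method, predictor-corrector algorithm.

## 1. Introduction

The linear complementarity problem (LCP) with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ asks for $x,s\in\mathbb R^n$ with
$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0, \tag{1}$$
where $xs$ is the coordinatewise product.

The problem is NP-hard. Interior point methods (IPMs) solve it in time polynomial in $\kappa$ and the input size when $M$ is a $\mathcal P_*(\kappa)$-matrix [8], but deciding whether such a $\kappa$ exists is coNP-complete [9]. This motivates algorithms in existentially polytime (EP) form [2]. They accept every matrix and return either a solution or a short proof that the matrix lies outside the desired class.

Illés, Nagy and Terlaky obtained a path-following algorithm of this kind in [3], and affine scaling and predictor-corrector algorithms in [4]. We give a new proof of the main results of [4]: its Theorems 14 and 18, and the resulting EP alternative for rational data. As in [4], an interior starting point is given.

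The iteration bounds are Theorems 4 and 7 below. Their proofs consist of Lemma 2 and three substitutions into it, one for each search direction. For affine scaling, the hypothesis $n\ge4$ of [4] disappears, and "$n$ sufficiently large" becomes $n\ge r$, where $r$ is the degree of scaling. For the predictor-corrector method we add a restart after each update of $\kappa$, because the algorithm as printed in [4] can be left without an admissible corrector step.

Among later work, E.-Nagy and Végh [1] use such certificates as separating hyperplanes in an ellipsoid method. Ma, Végh and Vladu [9] obtain better iteration bounds for $\mathcal P_*(\kappa)$-matrices with a different, path-following method. Our aim is only to simplify the analysis of the algorithms in [4].

Section 2 proves the estimate for the Newton step. Section 3 describes the earlier proof and what we take from it. Section 4 analyzes the two algorithms, and Section 5 treats exact solutions and encoding sizes. The Appendix contains the example.

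**Notation.** Products, quotients, powers and inequalities of vectors are coordinatewise. The all-ones vector is $e$, and $\mu(u)=e^Tu/n$. For $z=(x,s)$ we write $w=xs$ and call $e^Tw$ the *gap*. Let
$$\mathcal F=\{z\ge0: s=Mx+q\},\qquad \mathcal F^0=\{z\in\mathcal F:z>0\}.$$
For a starting point $z^0$ and an accuracy $\varepsilon>0$, put $\Lambda=\max\{1,\log(e^Tw^0/\varepsilon)\}$. Throughout,
$$m=m(\kappa)=(1+4\kappa)n .$$

## 2. Matrix classes and the Newton step

For $y\in\mathbb R^n$ let
$$\pi_+(y)=\sum_i\max\{y_i(My)_i,0\},\qquad \pi_-(y)=\sum_i\max\{-y_i(My)_i,0\}.$$
Let $\kappa(y)$ be the least $\kappa\ge0$ with $\pi_-(y)\le(1+4\kappa)\pi_+(y)$, or $\infty$ if there is none.

**Definition 1** ([8]). $M$ is a $\mathcal P_*(\kappa)$-matrix if $\kappa(y)\le\kappa$ for all $y$.

We fix $\tilde\kappa\ge0$ and call $y$ a *certificate* if $\kappa(y)>\tilde\kappa$.

The Newton system at $z\in\mathcal F^0$ with right-hand side $a$ is
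$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=a. \tag{2}$$
If it is singular, Gaussian elimination gives $y\ne0$ with $sy+x(My)=0$. Then $y(My)=-sy^2/x$, so $\kappa(y)=\infty$. In this event every algorithm below stops and returns the certificate $y$.

For a solution of (2), write
$$z(\theta)=(x+\theta\Delta x,\ s+\theta\Delta s),\qquad w(\theta)=x(\theta)s(\theta),\qquad g=\Delta x\Delta s,\qquad b=\frac{a^2}{4w}.$$
Dividing the second equation of (2) by $w$ gives
$$\frac{x(\theta)}x+\frac{s(\theta)}s=2e+\theta\,\frac aw. \tag{3}$$

**Lemma 2.** *Let $z\in\mathcal F^0$ and $a\ge-w$, and let $(\Delta x,\Delta s)$ solve (2).*

*(a) $w(\theta)=w+\theta a+\theta^2g$, and $g\le b$.*

*(b) If $0\le\theta\le1$ and $w(\theta)>0$, then $z(\theta)\in\mathcal F^0$.*

*(c) If $\kappa(\Delta x)\le\kappa<\infty$, then for every $i$ and every $\beta\in[0,1]$,*
$$g_i\ge-(1+4\kappa)\sum_{j\ne i}b_j,\qquad g_i-\beta\mu(g)\ge-m\,\mu(b).$$

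**Proof.** (a) Expand the product, and note that $a^2-4wg=(s\Delta x-x\Delta s)^2$.

(b) The numbers $x_i(\theta)/x_i$ and $s_i(\theta)/s_i$ have a positive product and, by (3), a positive sum. So both are positive.

(c) The first inequality is trivial if $g_i\ge0$. Otherwise
$$-g_i\le\pi_-(\Delta x)\le(1+4\kappa)\pi_+(\Delta x)\le(1+4\kappa)\sum_{j\ne i}b_j.$$
Both $g_i$ and $-\sum_{j\ne i}g_j$ are therefore at least $-m\mu(b)$. Their convex combination with weights $1-\beta/n$ and $\beta/n$ is $g_i-\beta\mu(g)$. ∎

The relations in (a) and (c) persist when $w,a,g,b$ and $w(\theta)$ are divided by a common positive number. We use this to normalize $\max(w)$ or $\mu(w)$ to 1.

## 3. Previous results

The algorithms of [3,4] keep an estimate $\kappa$, initially 0, and test each step against it. When a test fails, they call the following routine.

> **Update**$(\Delta x)$: if $\kappa(\Delta x)>\tilde\kappa$, stop and return the certificate $\Delta x$. Otherwise set $\kappa:=\kappa(\Delta x)$.

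We write $\hat\kappa\le\tilde\kappa$ for the largest estimate in a run, and $\hat m=m(\hat\kappa)$.

The proof in [4] imports nine statements from the convergence analyses in [5,6,10]. It reopens those analyses and argues backwards, case by case, from a failed test to a violated norm estimate and then to a certificate. Further lemmas deal with the step taken after an update.

Here the hypothesis of Lemma 2(c) concerns only the computed direction. One forward calculation for each direction therefore gives both convergence and the validity of the test. Part (b) removes the separate analysis of feasibility, and the coordinatewise bounds remove the norm estimates and the formulas for maximal step lengths.

The algorithms and the update rule are from [4], and the inequality $g\le b$ is classical (see [8]). The monotonicity argument in Lemma 3 comes from [5,6]. The parameters and the predictor-corrector scheme of Section 4.2 are due to Potra and Liu [10], and Lemmas 5 and 6 shorten their calculations. None of the results of these papers is assumed.

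## 4. Interior point algorithms in EP form

We use the neighborhoods
$$\mathcal N=\{z\in\mathcal F:\max(w)\le2\min(w)\},\qquad \mathcal D(\gamma)=\{z\in\mathcal F:w\ge\gamma\mu(w)e\},$$
where $0<\gamma<1$. The first is the neighborhood $\delta_a(xs)\le\sqrt2$ of [4]. We include the exact solutions so that both sets are closed. Their points of positive gap lie in $\mathcal F^0$. The minima in the line searches below are attained, since each concerns a nonnegative quadratic on a nonempty closed set of step lengths.

### 4.1. Affine scaling IPMs

Fix a degree $r>0$ and a threshold function $\rho(\kappa)$, specified below.

> **Algorithm 1.** Start with $z=z^0\in\mathcal N\cap\mathcal F^0$ and $\kappa=0$. While $e^Tw>\varepsilon$:
>
> 1. Solve (2) with $a=-w^{r+1}/\|w^r\|$.
> 2. Let $\bar\theta\ge0$ minimize the gap subject to $z(\bar\theta)\in\mathcal N$.
> 3. If $e^Tw(\bar\theta)>(1-\rho(\kappa))\,e^Tw$, call Update$(\Delta x)$.
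> 4. Set $z:=z(\bar\theta)$.

Put
$$\lambda=\min\Big\{\frac1{r+1},\ \frac{2(1-2^{-r})}m\Big\},\qquad \sigma(\kappa)=\frac34\,2^{-r}\lambda .$$

**Lemma 3.** *If $\kappa(\Delta x)\le\kappa$, then $e^Tw(\bar\theta)\le(1-\sigma(\kappa))\,e^Tw$.*

**Proof.** Multiplying $a$ by a positive number changes neither the search ray nor $\kappa(\Delta x)$. After normalizing, we may thus assume $\frac12e\le w\le e$ and $a=-w^{r+1}$. Then $b=w^{2r+1}/4\le e/4$.

The function $u\mapsto u-\lambda u^{r+1}$ increases on $[0,1]$, and $(1+4\kappa)(n-1)\le m-1$. So Lemma 2 gives, for all $i$ and $j$,
$$w_j(\lambda)\le1-\lambda+\frac{\lambda^2}4,\qquad 2w_i(\lambda)\ge1-2^{-r}\lambda-\frac{(m-1)\lambda^2}2\ge1-\lambda+\frac{\lambda^2}2>0.$$
By Lemma 2(b), $z(\lambda)\in\mathcal N$, so this point competes in the line search. Finally, by Lemma 2(a),
$$w_i(\lambda)\le w_i\Big(1-\frac{\lambda w_i^r}2\Big)^2\le w_i\Big(1-\frac{2^{-r}\lambda}2\Big)^2\le(1-\sigma(\kappa))\,w_i. \qquad ∎$$

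The threshold used in [4] is $\rho_0(\kappa)=\nu\theta_a^*(\kappa)/4$, in the notation of that paper with $\tau=\sqrt2$. Written out, with $\eta=\max\{1,2^{r-1}\}$, it is given by
$$\frac1{\rho_0(\kappa)}=\eta\,\max\Big\{1+\sqrt{2m+1},\ \ 2^{r+1}(r+1),\ \ \frac{3m}{2(1-2^{-r})},\ \ \eta n\Big\}. \tag{4}$$
The second and third terms show that $\rho_0\le\sigma$.

**Theorem 4.** *Let $M$ be arbitrary and $z^0\in\mathcal N\cap\mathcal F^0$. Let $\rho$ be nonincreasing with $0<\rho\le\sigma$. Within $\lceil\Lambda/\rho(\hat\kappa)\rceil$ iterations, Algorithm 1 returns a certificate or a point of $\mathcal N$ with gap at most $\varepsilon$. For $\rho=\rho_0$ this number is*
$$O\Big(\frac{n(1+4\hat\kappa)}{1-2^{-r}}\,\Lambda\Big)\quad\text{if }0<r\le1,\qquad O\big(2^{2r-2}n(1+4\hat\kappa)\Lambda\big)\quad\text{if }1<r\le n.$$

**Proof.** If Update is called, then $\kappa(\Delta x)>\kappa$ by Lemma 3. Either the algorithm stops, or $\kappa$ is raised to $\kappa(\Delta x)$ and Lemma 3 applies to the step already computed. Thus every completed iteration, with or without an update, multiplies the gap by at most $1-\rho(\hat\kappa)$. Iteration $k+1$ can therefore begin only if $k\rho(\hat\kappa)<\Lambda$. The two estimates follow from (4). ∎

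For $r=1$ the bound is $O(n(1+4\hat\kappa)\Lambda)$. For $1<r\le n$, the choice $\rho=\sigma$ replaces the factor $2^{2r-2}$ by $2^r$.

### 4.2. Predictor-corrector IPMs

Fix $\gamma\in(0,1)$ and let $c=\sqrt{\gamma(1-\gamma)}\le\frac12$. The current $\kappa$ determines
$$h=\frac{c^2}{m+1},\qquad \gamma'=\gamma-h=\frac{\gamma(m+\gamma)}{m+1},\qquad \theta_p=\frac{2c}{m+2},\qquad \theta_c=\frac{2\gamma}{m+1}.$$
In [4] the last three are called $(1-t)\gamma$, $\theta_p^*(\kappa)$ and $\theta_c^*(\kappa)$. Both step lengths are less than 1.

> **Algorithm 2.** Start with $z=z^0\in\mathcal D(\gamma)\cap\mathcal F^0$ and $\kappa=0$. While $e^Tw>\varepsilon$:
>
> 1. *Predictor.* Solve (2) at $z$ with $a=-w$. Let $\bar\theta$ be maximal such that $z(\theta)\in\mathcal D(\gamma')$ for $0\le\theta\le\bar\theta$.
> 2. If $\bar\theta<\theta_p$, call Update$(\Delta x)$ and restart at step 1 from $z$.
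> 3. Set $\bar z:=z(\bar\theta)$. If its gap is zero, return it.
> 4. *Corrector.* Solve (2) at $\bar z$ with $a=\mu(\bar w)e-\bar w$, obtaining $\Delta\bar x$.
> 5. If $\bar z(\theta_c)\notin\mathcal D(\gamma)$, call Update$(\Delta\bar x)$ and restart at step 1 from $z$.
> 6. Let $\theta^+\ge0$ minimize the gap subject to $\bar z(\theta^+)\in\mathcal D(\gamma)$, and set $z:=\bar z(\theta^+)$.

The restarts are our addition to the algorithm of [4].

Let $0<\beta<1$ and $0\le\theta\le1$. To prove $z(\theta)\in\mathcal D(\beta)$, it suffices to show $w(\theta)>\beta\mu(w(\theta))e$. Indeed, averaging this inequality gives $\mu(w(\theta))>0$. Hence $w(\theta)>0$, and Lemma 2(b) applies.

**Lemma 5.** *If $m':=m(\kappa(\Delta x))<m+\gamma$, then $\bar\theta\ge\theta_p$. Whenever $\bar\theta\ge\theta_p$, the predictor multiplies the gap by at most $(1-\theta_p/2)^2$.*

**Proof.** Normalize $\mu(w)=1$, so that $w\ge\gamma e$. Here $b=w/4$. For $0\le\theta\le\theta_p\le1/(m+2)$, Lemma 2(c) gives
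$$w_i(\theta)-\gamma'\mu(w(\theta))\ge(1-\theta)h-\frac{m'\theta^2}4\ge\frac{c^2}{m+2}-\frac{m'c^2}{(m+2)^2}>0.$$
For the second claim, $w(\theta)\le(1-\theta/2)^2w$ by Lemma 2(a), and $\bar\theta\le2$ by (3). ∎

**Lemma 6.** *If $m':=m(\kappa(\Delta\bar x))<m+\gamma$, then $\bar z(\theta_c)\in\mathcal D(\gamma)$. Whenever $\bar z(\theta_c)\in\mathcal D(\gamma)$, the corrector multiplies the gap by at most $1+\theta_p/2$.*

**Proof.** Drop the bars and normalize $\mu(w)=1$, so that $w\ge\gamma'e$ and $a=e-w$. Then
$$4\mu(b)=\mu(w^{-1})-1\le\frac1{\gamma'}-1=\frac{1-\gamma}\gamma\cdot\frac{m+1+\gamma}{m+\gamma}\le\frac{1-\gamma}\gamma\cdot\frac{m+1}m.$$
Hence $\theta_c^2\mu(b)\le h/m$. Since $\theta_c(1-\gamma)=2h$ and $m\theta_c\ge\gamma$, Lemma 2(c) gives
$$w_i(\theta_c)-\gamma\mu(w(\theta_c))\ge-(1-\theta_c)h+2h-\frac{m'h}m=\frac hm\,(m+m\theta_c-m')>0.$$
For the second claim, Lemma 2(a) gives $\mu(w(\theta_c))\le1+h/m$. Moreover $h/m\le\theta_p/2$, because $c(m+2)\le m(m+1)$. The step $\theta^+$ does at least as well as $\theta_c$. ∎

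**Theorem 7.** *Let $M$ be arbitrary and $z^0\in\mathcal D(\gamma)\cap\mathcal F^0$. Algorithm 2 returns a certificate or a point of $\mathcal D(\gamma)$ with gap at most $\varepsilon$. It makes at most $\lceil(\hat m+2)\Lambda/c\rceil$ iterations and at most $4\hat\kappa n/\gamma$ restarts in total. For fixed $\gamma$, it therefore solves $O((1+\hat\kappa)n\Lambda)$ Newton systems.*

**Proof.** By Lemmas 5 and 6, a call of Update either returns a certificate or raises $m$ by at least $\gamma$. Since $m$ starts at $n$, there are at most $(\hat m-n)/\gamma=4\hat\kappa n/\gamma$ restarts.

A completed iteration passes both tests with the same $\kappa$. It multiplies the gap by at most
$$(1-\theta_p/2)^2(1+\theta_p/2)\le1-\theta_p/2\le1-\frac c{\hat m+2}.$$
The iteration count follows as in Theorem 4. ∎

## 5. An EP theorem for LCPs

Now let $M$, $q$ and $\tilde\kappa$ be rational, with total encoding size $L$. Both outputs of the algorithms satisfy a quadratic inequality on a polyhedron, so one lemma rounds both. It is a constructive form of Vavasis's argument that quadratic programming is in NP [12]. We use the standard fact that Gaussian elimination on rational data takes polynomial time [11].

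**Lemma 8.** *Let $\mathcal K=\{y\in\mathbb R^n:Ay\ge v\}$ be a rational polyhedron containing no line. Let $f$ be a rational polynomial of degree at most two that is bounded below on $\mathcal K$. From any $y\in\mathcal K$ one can compute a rational $y^*\in\mathcal K$ with $f(y^*)\le f(y)$, whose size is polynomial in the size of $(A,v,f)$ alone. This takes polynomially many arithmetic operations, and polynomial time if $y$ is rational.*

**Proof.** Let $\mathcal V$ be the affine space on which the inequalities tight at $y$ hold with equality. If $f$ is strictly convex on $\mathcal V$, which includes the case $\dim\mathcal V=0$, compute its minimizer $y^*$ on $\mathcal V$. Otherwise, symmetric Gaussian elimination gives a direction $d\ne0$ of $\mathcal V$ along which $f$ is concave. Either vector has polynomial size, since it is computed from $(A,v,f)$ and the list of tight rows.

In the first case, return $y^*$ if it lies in $\mathcal K$, and otherwise move from $y$ towards $y^*$. In the second case, either $f$ decreases to $-\infty$ along one of the rays from $y$ in the directions $\pm d$, or it is constant on both. Either way there is a ray that leaves $\mathcal K$ and on which $f$ does not increase. Move along it.

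Stop each move at its last point in $\mathcal K$, and repeat from there. The value of $f$ has not increased and $\dim\mathcal V$ has dropped, so there are at most $n$ moves. Each move is a projection, from $y^*$ or along $d$, onto a constraint hyperplane. In homogeneous coordinates this is multiplication by an integer matrix of polynomial size. For rational $y$, all intermediate sizes are therefore polynomial. ∎

**Corollary 9.** *There is $\varepsilon_0=2^{-\mathrm{poly}(L)}$ such that Lemma 8 turns any point of $\mathcal F$ with gap at most $\varepsilon_0$ into a solution of (1) of size $\mathrm{poly}(L)$. It also turns any certificate into a rational certificate of size $\mathrm{poly}(L)$.*

**Proof.** First take $\mathcal K=\{x\ge0:Mx+q\ge0\}$ and $f(x)=x^T(Mx+q)$. The final value of $f$ is a nonnegative rational of size $\mathrm{poly}(L)$. It is zero once it is at most a suitable $\varepsilon_0$.

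Given a certificate $y$, choose diagonal matrices $D,E$ with diagonal entries $\pm1$ such that $Dy\ge0$ and $EMy\ge0$. A positive multiple of $y$ lies in the polytope
$$\mathcal K=\{u:Du\ge0,\ EMu\ge0,\ e^TDu=1\}.$$
(Such polytopes also appear in [1].) No product $u_i(Mu)_i$ changes sign on $\mathcal K$. So $f=(1+4\tilde\kappa)\pi_+-\pi_-$ agrees there with a rational quadratic form, which is negative exactly at the certificates. ∎

Theorems 4 and 7 with Corollary 9 give Theorems 14 and 18 of [4], including the size of the certificates. With $\varepsilon=\varepsilon_0$, both algorithms deliver an exact solution or a short certificate. For fixed $r$ and $\gamma$, the number of operations is polynomial in $L$, $\tilde\kappa$ and $\Lambda$. This count is in exact real arithmetic, with roots and powers, as the directions and line searches of [4] require.

We finish by proving the EP alternative in the bit model and without any centrality assumption. The proof applies Lemma 2 to a sequence of targets, an idea taken from target-following methods [7].

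**Theorem 10.** *Let $M$, $q$, $\tilde\kappa\ge0$ and $z^0\in\mathcal F^0$ be rational. In time polynomial in $\tilde\kappa$ and the size of this input, one can find either*

1. *a solution of (1) of size $\mathrm{poly}(L)$, or*
2. *a certificate of size $\mathrm{poly}(L)$ that $M$ is not a $\mathcal P_*(\tilde\kappa)$-matrix.*

**Proof.** Let $m=m(\tilde\kappa)$ and $\delta=1/(8m)$. Define targets by the coordinatewise maximum
$$u^k=\max\{w^0,\ (1+\delta)^k\min(w^0)\,e\}$$
until this vector is a multiple of $e$. From then on put $u^{k+1}=(1-\delta)u^k$, ending at an index $N$ with $e^Tu^N\le\varepsilon_0/2$. Then $N$ and the sizes of the targets are polynomial in $\tilde\kappa$ and the input size. With $\alpha_k=\min(u^k)$ we have
$$\|u^{k+1}-u^k\|_\infty\le\delta\alpha_k,\qquad \alpha_{k+1}\ge\tfrac78\alpha_k.$$

Unless a certificate appears, we construct points $z^k\in\mathcal F^0$ with
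$$\|w^k-u^k\|_\infty\le4\delta\alpha_k\le\alpha_k/2. \tag{5}$$
This holds for $k=0$. Given $z^k$, solve (2) with $a=u^k-w^k$, and stop if this yields a certificate. Otherwise $\kappa(\Delta x)\le\tilde\kappa$. Since $w^k\ge\alpha_ke/2$, we have $b_i\le8\delta^2\alpha_k=\delta\alpha_k/m$. Lemma 2 now gives $\|g\|_\infty\le\delta\alpha_k$. Hence $w(1)=u^k+g\ge\frac78\alpha_ke$ and $z(1)\in\mathcal F^0$.

Round $x(1)$ to $x^{k+1}$ and set $s^{k+1}=Mx^{k+1}+q$, in such a way that $z^{k+1}>0$ and each product changes by at most $\delta\alpha_k$. Then
$$\|w^{k+1}-u^{k+1}\|_\infty\le3\delta\alpha_k\le4\delta\alpha_{k+1},$$
which is (5) for $k+1$.

To see that polynomially many binary places suffice, put
$$R_0=\max\{1,\|z^0\|_\infty\},\qquad R=4^NR_0,\qquad \alpha=\min\{1,\alpha_0,\dots,\alpha_N\}.$$
Round so that $\|z^{k+1}-z(1)\|_\infty\le\omega:=\delta\alpha/(3R)$. Since $a\le w^k$, identity (3) gives $z(1)\le3z^k$. By induction, $\|z^k\|_\infty\le4^kR_0$ and $\|z(1)\|_\infty\le R$. Every coordinate of $z(1)$ is thus at least $7\alpha/(8R)>\omega$, and every product changes by at most $2R\omega+\omega^2\le\delta\alpha$, as required. Both $\log R$ and $\log(1/\omega)$ are polynomially bounded, so the whole computation takes polynomial time.

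By (5), the gap of $z^N$ is at most $\varepsilon_0$. Apply Corollary 9 to $z^N$ or to the certificate. ∎

## 6. Appendix

After an update, Algorithm 2 as printed in [4] recomputes $\theta_p^*$ and $\theta_c^*$ but keeps the predictor point found with the old $\kappa$. The corrector may then be unable to return to $\mathcal D(\gamma)$. Take
$$M=\begin{pmatrix}1&0\\38&1\end{pmatrix},\qquad q=\begin{pmatrix}0\\-38\end{pmatrix},\qquad x^0=s^0=e,\qquad \gamma=\tfrac12,\qquad \tilde\kappa=90.$$
Since $y_2(38y_1+y_2)\ge-361y_1^2$, the matrix is $\mathcal P_*(90)$, and no certificate exists.

For $\kappa=0$ we have $\gamma'=5/12$. The predictor direction is $\Delta x=(-\frac12,9)$, $\Delta s=(-\frac12,-10)$. It reaches the boundary of $\mathcal D(5/12)$ at
$$\bar x=p\,(1,\,1+\xi),\qquad \bar s=p\,(1,\,1-\xi),\qquad\text{where } p=1-\bar\theta/2>0,\quad \xi=\sqrt{14/19}.$$
The corrector direction there is
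$$\Delta\bar x=\tfrac{7p}{38}\,(-1,\ 19\xi+20),\qquad \Delta\bar s=\tfrac{7p}{38}\,(-1,\ 19\xi-18).$$
Membership in $\mathcal D(\frac12)$ requires $3w_2\ge w_1$. But with $\phi=7\theta/38$,
$$\frac{3\bar w_2(\theta)-\bar w_1(\theta)}{p^2}=-\frac4{19}+8\phi-(283-114\xi)\phi^2\le-\frac4{19}+8\phi-169\phi^2\le-\frac4{19}+\frac{16}{169}<0.$$
So no corrector step length is admissible. The restarts in Algorithm 2 remove this difficulty without changing the order of the bound.

## References

[1] M. E.-Nagy and L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

[2] K. Fukuda, M. Namiki and A. Tamura, EP theorems and linear complementarity problems, *Discrete Applied Mathematics* 84 (1998), 107–119.

[3] T. Illés, M. Nagy and T. Terlaky, A polynomial path-following interior point algorithm for general linear complementarity problems, *Journal of Global Optimization* 47 (2010), 329–342.

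[4] T. Illés, M. Nagy and T. Terlaky, Polynomial interior point algorithms for general linear complementarity problems, *Algorithmic Operations Research* 5 (2010), 1–12.

[5] T. Illés, C. Roos and T. Terlaky, Polynomial affine-scaling algorithms for $P_*(\kappa)$ linear complementarity problems, in *Recent Advances in Optimization*, Lecture Notes in Economics and Mathematical Systems 452, Springer, 1997, 119–137.

[6] B. Jansen, C. Roos and T. Terlaky, A family of polynomial affine scaling algorithms for positive semidefinite linear complementarity problems, *SIAM Journal on Optimization* 7 (1997), 126–140.

[7] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, *Annals of Operations Research* 62 (1996), 197–231.

[8] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

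[9] H. Ma, L. A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[10] F. A. Potra and X. Liu, Predictor-corrector methods for sufficient linear complementarity problems in a wide neighborhood of the central path, *Optimization Methods and Software* 20 (2005), 145–168.

[11] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[12] S. A. Vavasis, Quadratic programming is in NP, *Information Processing Letters* 36 (1990), 73–77.
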